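\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}

\title{\LARGE \bf A Short Proof of Dynamic Median Consensus\\ Over Random Networks, With a Corrected Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Yu, Chen and Kar, according to which agents on a random network find the median of $N$ distinct, noisily observed numbers with almost sure error $o(t^{-\tau_3})$. Here $\tau_3$, $\tau_1$ and $\mu$ are the decay exponents of the clipping threshold, the innovation step and the local averaging step of their algorithm. We show that the theorem, which assumes only noise of finite variance, is false when $\tau_1\le\mu<\tau_3+1/2$. We give a short, self-contained proof of it for all other admissible exponents. The same proof covers the exceptional exponents if the noise has a finite moment of order $1/(\mu-\tau_3)$, and this moment is necessary there for odd $N$ and identically distributed noise. The proof uses one descent inequality over a window of time, and treats odd and even $N$ together.
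\end{abstract}

\section{Introduction}
Networked agents often have to agree on one number that summarizes their data. The median is a natural choice when some of the data may be corrupted, since a single outlier cannot move it arbitrarily far. This paper concerns median consensus when each agent sees its own number only through noise and the communication links are random.

Continuous time median protocols are given in \cite{FGP} and, for open networks, in \cite{DSF}, while \cite{DBFJ} tracks the median by online optimization. Yu, Chen and Kar \cite{YCK} allow unbounded noise, a decaying bias, and graphs that are connected only on average. Their algorithm, DMED, averages the observations locally and clips the innovations, as the resilient estimator of \cite{CKM} does. The same two devices were later applied to distributed optimization in \cite{YK}.

The closest work to ours is \cite{YCK}, which contains the only convergence proof for DMED that we know. That proof bounds the observation error by a supermartingale argument, supported by three lemmas from earlier papers, and imports the consensus bound from \cite{CKM}. It then shows that a shrinking neighborhood of the medians is invariant, and separately that it is reached. Each of these last two arguments has three cases.

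We make two contributions. The first is a correction: the main theorem of \cite{YCK} cannot be proved exactly as stated. For some of the step sizes that it permits, rare large values of a finite variance noise destroy the claimed rate (Theorem~\ref{thm:false}). The second is a short proof of the full conclusion for all the other step sizes, and for the exceptional ones under a moment condition that cannot be lowered in general (Theorem~\ref{thm:main}).

In contrast to \cite{YCK}, we follow the iterates over windows of time. A window is long enough for the network to forget its earlier disagreement, which gives consensus in a few lines. It is also so short that the network average hardly moves. Hence an average that is too large at the end of a window was too large throughout, and was being pushed down. This observation replaces both case analyses. The only outside results needed for Theorem~\ref{thm:main} are the strong law of large numbers, the Borel--Cantelli lemma, and the inequalities of Markov and Hoeffding.

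Several ingredients are borrowed. From \cite{YCK} we keep the separation into observation error, consensus error and network average, the count of clipped innovations on the two sides of the median, and the use of a divergent sum of steps. Averaging errors over time intervals is classical in stochastic approximation \cite{KC,WCK}. The role of moments in strong laws for window sums and weighted sums goes back to \cite{Chow,CL}. A related trade-off between noise moments and step sizes, with counterexamples, appears in \cite{NNNM}.

Section II gives the model, and Section III the algorithm and the two theorems. Section IV contains the whole convergence proof. Section V proves the negative result, which Section IV does not use.

\textit{Notation:} The agents are indexed by $[N]=\{1,\dots,N\}$, with $N\ge2$. At time $t$ they communicate over a simple undirected graph with Laplacian $L(t)$, in which $\Omega_n(t)$ is the set of neighbors of $n$. We write $\lambda_2$ for the second smallest eigenvalue, $\preceq$ for the semidefinite order, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant along a sample path. The letter $c$ denotes positive deterministic constants.

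\section{Problem formulation}
The model is that of \cite{YCK}. There are numbers $\theta_1<\dots<\theta_N$, and at each time $t=0,1,\dots$ agent $n$ observes
\begin{equation*}
\theta_n(t)=\theta_n+w_n(t)+\nu_n(t).
\end{equation*}
With $m=\lfloor N/2\rfloor+1$, the set of medians is
\begin{equation*}
\Theta=[\theta_{N+1-m},\,\theta_m],
\end{equation*}
which is a single point for odd $N$. The error of an estimate $x$ is $\dist(x,\Theta)=\min_{\theta\in\Theta}|x-\theta|$.

\begin{assumption}\label{as:net}
The Laplacians $L(t)$ are i.i.d., and their mean $\bar L$ satisfies $\lambda_2(\bar L)>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The variables $w_n(t)$ are independent, with mean zero and finite variance, and their laws do not depend on $t$. There are constants $v_0,\delta>0$ such that $|\nu_n(t)|\le v_0(t+1)^{-\delta}$ almost surely (a.s.) for all $n$ and $t$.
\end{assumption}

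\section{Algorithm and main results}
Let $\clip_\gamma(x)$ be the point of $[-\gamma,\gamma]$ nearest to $x$. From arbitrary initial values, DMED \cite{YCK} computes a local average $\bar\theta_n$, a clipped innovation $u_n$ and an estimate $x_n$ by
\begin{align}
\bar\theta_n(t+1)&=(1-r_t)\bar\theta_n(t)+r_t\theta_n(t),\label{eq:local}\\
u_n(t)&=\clip_{\gamma_t}\big(x_n(t)-\bar\theta_n(t)\big),\label{eq:clip}\\
x_n(t+1)&=x_n(t)-\alpha_tu_n(t)\notag\\
&\quad-\beta_t\sum_{j\in\Omega_n(t)}\big(x_n(t)-x_j(t)\big).\label{eq:update}
\end{align}
The gains are
\begin{align*}
\alpha_t&=\alpha_0(t+1)^{-\tau_1},&\beta_t&=\beta_0(t+1)^{-\tau_2},\\
\gamma_t&=\gamma_0(t+1)^{-\tau_3},&r_t&=c_\mu(t+1)^{-\mu},
\end{align*}
where $\alpha_0,\beta_0,\gamma_0>0$, $0<c_\mu\le1$, and
\begin{equation}\label{eq:par}
\begin{gathered}
0<\tau_2<\tau_1<1,\qquad 0<\mu<1,\\
0<\tau_3<\min\{1-\tau_1,\ \mu/2,\ \delta\}.
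\end{gathered}
\end{equation}

\begin{remark}
The range \eqref{eq:par} contains that of \cite{YCK}, which also requires $\delta\le\mu$ and $\tau_3<\delta/2$ when $\delta<1$. Positivity of $\tau_3$ is implicit in \cite{YCK}, where the proof uses $\gamma_t\to0$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:net}--\ref{as:noise} and \eqref{eq:par} hold, and put $q=1/(\mu-\tau_3)$. Suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] $\E|w_n(0)|^q<\infty$ for all $n$, which is automatic when $\mu\ge\tau_3+1/2$;
\item[(b)] $\mu<\tau_1$.
\end{itemize}
Then, almost surely,
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}(t+1)^{\tau_3}\dist(x_n(t),\Theta)=0\quad\text{for all }n\in[N].
\end{equation}
\end{theorem}

Theorem 1 of \cite{YCK} asserts \eqref{eq:rate} without (a) or (b). The next result shows that this is too much.

\begin{theorem}\label{thm:false}
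Let Assumptions \ref{as:net}--\ref{as:noise} and \eqref{eq:par} hold. If $N$ is odd, $\mu\ge\tau_1$ and $\E|w_m(0)|^q=\infty$, then \eqref{eq:rate} has probability zero.
\end{theorem}

For example, take three agents on a fixed complete graph, no bias, $\delta=1$, and
\begin{equation*}
(\tau_1,\tau_2,\tau_3,\mu)=(0.5,\ 0.3,\ 0.4,\ 0.85).
\end{equation*}
Let the noise be symmetric with $\Prob(|w_n(t)|>x)=x^{-2.1}$ for $x\ge1$. All hypotheses of \cite{YCK} are met. However, $q=20/9>2.1$, so \eqref{eq:rate} fails a.s.

Such a noise law exists whenever $q>2$. Thus the statement in \cite{YCK} is true for a given choice of exponents if and only if
\begin{equation*}
\mu<\tau_1\quad\text{or}\quad\mu\ge\tau_3+1/2.
\end{equation*}
Every rate claimed there remains attainable with finite variance alone, since $\mu$ may always be raised to $\max\{\mu,\tau_3+1/2\}<1$. For odd $N$ and a common noise law, the condition ``(a) or (b)'' is necessary and sufficient in each instance. We do not claim that it is necessary for even $N$, or when only agents other than $m$ have heavy tails.

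\begin{remark}
The error in \cite{YCK} lies in the proof of its Lemma~1. The step $(1-c_5(t+1)^{-\mu})V(t)\le V(t)$ requires $V(t)\ge0$, but the process $V$ can be negative. Also, the neighborhood constructed there has radius asymptotic to $\gamma_t$, which by itself gives an error $O(\gamma_t)$. The proof below gives the stated $o(\gamma_t)$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
Lemmas \ref{lm:memory} and \ref{lm:rare} control the observation error, and Lemma \ref{lm:cons} the consensus error. The theorem then follows from a descent inequality for the network average.

For $0<p<1$ and $t\ge1$, define the window
\begin{equation*}
W_p(t)=\{t_p,\dots,t-1\},\qquad t_p=t-\lceil t^p\rceil.
\end{equation*}
Since $t^p=o(t)$, each of $\alpha_s,\beta_s,\gamma_s,r_s$ is $1+o(1)$ times its value at $t$, uniformly in $s\in W_p(t)$. We use this throughout. Fix
\begin{equation*}
\rho\in(\tau_2,\tau_1),\qquad\kappa\in(\mu,1),
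\end{equation*}
and if $\mu<\tau_1$, choose them so that $\kappa<\rho$. Because $\rho<\tau_1$,
\begin{equation}\label{eq:short}
\sum_{s\in W_\rho(t)}\alpha_s\gamma_s=o(\gamma_t).
\end{equation}

We first show that only recent noise matters to a local average. Put $c_{t,s}=r_s\prod_{s<j<t}(1-r_j)$ and
\begin{equation*}
S_n(t)=\sum_{s\in W_\kappa(t)}c_{t,s}w_n(s).
\end{equation*}

\begin{lemma}\label{lm:memory}
Under Assumption \ref{as:noise} and \eqref{eq:par}, $\E S_n(t)^2=O(t^{-\mu})$, and $\bar\theta_n(t)=\theta_n+S_n(t)+o(\gamma_t)$ a.s.
\end{lemma}
\begin{proof}
Let $z(t)=\bar\theta_n(t)-\theta_n$. By \eqref{eq:local} and the strong law, $|z(t)|\le|z(0)|+\sum_{s<t}|w_n(s)+\nu_n(s)|=O(t)$ a.s. Unrolling \eqref{eq:local} over $W=W_\kappa(t)$ gives
\begin{equation*}
z(t)=z(t_\kappa)\prod_{s\in W}(1-r_s)+\sum_{s\in W}c_{t,s}\nu_n(s)+S_n(t).
\end{equation*}
The product is at most $\exp(-ct^{\kappa-\mu})$, so the first term is $o(\gamma_t)$. The weights $c_{t,s}$, $s\in W$, are nonnegative and $O(t^{-\mu})$, and their sum telescopes to $1-\prod_{s\in W}(1-r_s)\le1$. Hence the second term is $O(t^{-\delta})=o(\gamma_t)$. For the same reason $\sum_{s\in W}c_{t,s}^2=O(t^{-\mu})$, which is the variance bound.
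\end{proof}

The next lemma is the only place where (a) or (b) is needed. Its first part uses the truncation method of Fuk and Nagaev \cite{FN}. Its second part uses Hoeffding's device of splitting a sum into independent classes \cite{Hoe}.

\begin{lemma}\label{lm:rare}
Under the hypotheses of Theorem \ref{thm:main}, fix $n$ and $\epsilon>0$. The fraction of times $s\in W_\rho(t)$ at which $|S_n(s)|>\epsilon\gamma_s$ tends to zero a.s.
\end{lemma}
\begin{proof}
Let $a=\mu/2-\tau_3>0$, so that $\E S_n(t)^2/\gamma_t^2=O(t^{-2a})$.

\textit{Under (a)}, we show that in fact $S_n(t)=o(\gamma_t)$ a.s. Fix $\eta>0$ and put
\begin{equation*}
X_{t,s}=\frac{c_{t,s}w_n(s)}{\eta\gamma_t},\qquad Y_t=\sum_{s\in W_\kappa(t)}\min\{X_{t,s},1\}.
\end{equation*}
By (a), $\sum_s\Prob(|w_n(s)|^q>cs)<\infty$ for every $c>0$, so $w_n(s)=o(s^{\mu-\tau_3})$ a.s. Thus $\max_s|X_{t,s}|\to0$, and $S_n(t)=\eta\gamma_tY_t$ for all large $t$. For $\lambda\ge0$ and real $x$, Taylor's formula gives
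\begin{equation*}
e^{\lambda\min\{x,1\}}\le1+\lambda x+\lambda^2e^\lambda x^2.
\end{equation*}
Take $\lambda=a\ln t$. The $X_{t,s}$ are centered and independent in $s$, so
\begin{equation*}
\E e^{\lambda Y_t}\le\exp\big(\lambda^2e^\lambda\,O(t^{-2a})\big)=O(1).
\end{equation*}
Markov's inequality gives $\Prob(Y_t>2/a)=O(t^{-2})$. By Borel--Cantelli, $\limsup S_n(t)/\gamma_t\le2\eta/a$ a.s. Let $\eta\to0$ along a sequence, and repeat with $-w_n$ in place of $w_n$.

\textit{Under (b)}, split $W_\rho(t)$ into residue classes modulo $\lceil t^\kappa\rceil$. For large $t$, each class has at least $t^{\rho-\kappa}/2$ elements. Within a class the windows $W_\kappa(s)$ are disjoint, so the events $\{|S_n(s)|>\epsilon\gamma_s\}$ are independent. Each has probability $O(t^{-2a})$. Hoeffding's inequality \cite{Hoe} says that an average of $k$ independent $[0,1]$-valued variables exceeds its mean by $\eta>0$ with probability at most $e^{-2k\eta^2}$. So, for large $t$, the probability that more than a fraction $2\eta$ of the events occur in some class is at most
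\begin{equation*}
\lceil t^\kappa\rceil\exp(-\eta^2t^{\rho-\kappa}).
\end{equation*}
This is summable for every $\eta>0$, and Borel--Cantelli finishes the proof.
\end{proof}

Let $\mathbf x(t)$ and $\mathbf u(t)$ be the vectors with entries $x_n(t)$ and $u_n(t)$, and let $\bar x(t)=N^{-1}\mathbf 1^\top\mathbf x(t)$. The following is a weak form of \cite[Lemma 1]{CKM}. We prove it directly, using the mean square contraction familiar from randomized gossip \cite{BGPS}.

\begin{lemma}\label{lm:cons}
Under Assumption \ref{as:net} and \eqref{eq:par}, $x_n(t)=\bar x(t)+o(\gamma_t)$ a.s. for every $n$.
\end{lemma}
\begin{proof}
Let $Q=I-N^{-1}\mathbf 1\mathbf 1^\top$, $\mathbf y(t)=Q\mathbf x(t)$ and $M_t=Q-\beta_tL(t)$. Since $QL(t)=L(t)Q=L(t)$, \eqref{eq:update} gives
\begin{equation*}
\mathbf y(t+1)=M_t\mathbf y(t)-\alpha_tQ\mathbf u(t).
\end{equation*}
The Laplacians are uniformly bounded and $\beta_t\to0$. After a deterministic time, therefore, $0\preceq M_t\preceq I$ and
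\begin{equation}\label{eq:contract}
\E M_t^2\preceq\E M_t\preceq\big(1-\beta_t\lambda_2(\bar L)\big)I.
\end{equation}
As $\|M_t\|\le1$ and $\|\mathbf u(t)\|\le\sqrt N\gamma_t$, we get $\|\mathbf y(t)\|=O(t)$ and, for large $t$,
\begin{equation*}
\|\mathbf y(t)\|\le\|\Phi_t\|\,\|\mathbf y(t_\rho)\|+\sqrt N\sum_{s\in W_\rho(t)}\alpha_s\gamma_s,
\end{equation*}
where $\Phi_t=M_{t-1}\cdots M_{t_\rho}$. The last term is $o(\gamma_t)$ by \eqref{eq:short}. The factors of $\Phi_t$ are independent, so \eqref{eq:contract} gives $\E\|\Phi_t\mathbf v\|^2\le\exp(-ct^{\rho-\tau_2})$ for large $t$ and each fixed unit vector $\mathbf v$. Summing over an orthonormal basis, $\E\sum_tt^4\|\Phi_t\|^2<\infty$. Hence $\|\Phi_t\|=o(t^{-2})$ a.s., and the first term is $o(\gamma_t)$ too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\epsilon\in(0,1)$ and a sample path on which the three lemmas hold for all agents. Averaging \eqref{eq:update} gives
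\begin{equation}\label{eq:mean}
\bar x(s+1)=\bar x(s)-\frac{\alpha_s}{N}\sum_{n=1}^Nu_n(s).
\end{equation}
Let $f(t)=\bar x(t)-\theta_m-3\epsilon\gamma_t$.

\textit{Step 1.} We show that there is $T\ge1$ such that, whenever $t\ge T$ and $f(t)>0$,
\begin{equation}\label{eq:descent}
f(t)\le f(t_\rho)-\frac{\epsilon}{2N}\sum_{s\in W_\rho(t)}\alpha_s\gamma_s.
\end{equation}
Let $t$ be large with $f(t)>0$. A step of \eqref{eq:mean} has size at most $\alpha_s\gamma_s$, so by \eqref{eq:short} we have $\bar x(s)=\bar x(t)+o(\gamma_t)$ uniformly on $W_\rho(t)$. Call $s\in W_\rho(t)$ \emph{good} if $|S_n(s)|\le\epsilon\gamma_s$ for all $n$. At a good time, Lemmas \ref{lm:memory} and \ref{lm:cons} give
\begin{align*}
x_n(s)-\bar\theta_n(s)&=\bar x(t)-\theta_n-S_n(s)+o(\gamma_t)\\
&\ge\theta_m-\theta_n+\epsilon\gamma_s.
\end{align*}
In particular $u_m(s)\ge\epsilon\gamma_s$. The $m-1$ agents $n<m$ have $u_n(s)=\gamma_s$, because $\theta_m-\theta_n>0$ and $\gamma_s\to0$. The remaining $N-m\le m-1$ agents have $u_n(s)\ge-\gamma_s$. So a good step lowers $\bar x$ by at least $\epsilon\alpha_s\gamma_s/N$.

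Any other step raises $\bar x$ by at most $\alpha_s\gamma_s$, and by Lemma \ref{lm:rare} such steps are a vanishing fraction of the window. Finally, $\gamma_s-\gamma_{s+1}=O(\gamma_s/s)=o(\alpha_s\gamma_s)$. Adding over the window,
\begin{equation*}
f(t)-f(t_\rho)\le\Big(-\frac\epsilon N+o(1)\Big)\sum_{s\in W_\rho(t)}\alpha_s\gamma_s,
\end{equation*}
which proves \eqref{eq:descent}.

\textit{Step 2.} Suppose that $t\ge T$ and $f(t)>0$. Then \eqref{eq:descent} gives $f(t_\rho)>0$, so we can apply it repeatedly, going back in time until the index falls below $T$. The windows used cover $\{T,\dots,t-1\}$, whence
\begin{equation*}
0<f(t)\le\max_{s<T}f(s)-\frac{\epsilon}{2N}\sum_{s=T}^{t-1}\alpha_s\gamma_s.
\end{equation*}
The sum diverges as $t\to\infty$, since $\tau_1+\tau_3<1$. Thus $\bar x(t)\le\max\Theta+3\epsilon\gamma_t$ for all large $t$. Negating all numbers, observations and iterates preserves the hypotheses, and gives $\bar x(t)\ge\min\Theta-3\epsilon\gamma_t$ for all large $t$. Letting $\epsilon\to0$ along a sequence, $\dist(\bar x(t),\Theta)=o(\gamma_t)$ a.s. Lemma \ref{lm:cons} now yields \eqref{eq:rate}.
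\end{proof}

\section{Proof of Theorem \ref{thm:false}}
When $\mu\ge\tau_1$, one large observation stays in the local average of agent $m$ long enough to displace the network. To show that this happens infinitely often (i.o.), we use the Kochen--Stone lemma \cite{KS}: if $\sum_t\Prob(E_t)=\infty$, then
\begin{equation}\label{eq:KS}
\Prob(E_t\text{ i.o.})\ge\limsup_{T\to\infty}\frac{\big(\sum_{t\le T}\Prob(E_t)\big)^2}{\sum_{s,t\le T}\Prob(E_s\cap E_t)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:false}]
\textit{Step 1.} Let $\ell_t=\lceil t^{\tau_1}\rceil$ and $J_t=\{t+1,\dots,t+\ell_t\}$. Since $\kappa>\mu\ge\tau_1$, we have $t\in W_\kappa(s)$ for $s\in J_t$, and $\ell_tr_t=O(1)$. For large $t$ and $s\in J_t$, it follows that
\begin{equation*}
c_{s,t}\ge r_t(1-r_t)^{\ell_t}\ge ct^{-\mu}.
\end{equation*}
Hence there is a constant $K>0$ such that, for large $t$, the event $A_t=\{|w_m(t)|>Kt^{\mu-\tau_3}\}$ implies
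\begin{equation}\label{eq:spike}
|c_{s,t}w_m(t)|\ge\gamma_s\quad\text{for all }s\in J_t.
\end{equation}
The events $A_t$ are independent, and $\sum_t\Prob(A_t)=\infty$ because $\E|w_m(0)|^q=\infty$.

Let $S_n^t(s)$ be $S_n(s)$ with the single variable $w_m(t)$ replaced by zero, and put
\begin{equation*}
R_t=\frac1{\ell_t\gamma_t}\sum_{s\in J_t}\sum_{n=1}^N|S_n^t(s)|.
\end{equation*}
Then $R_t$ is independent of $A_t$. Deleting a term does not increase the variance, so Lemma \ref{lm:memory} gives $\E R_t=O(t^{\tau_3-\mu/2})\to0$. The events $E_t=A_t\cap\{R_t\le1/2\}$ therefore satisfy $\Prob(E_t)=(1-o(1))\Prob(A_t)$. Also $\Prob(E_s\cap E_t)\le\Prob(A_s)\Prob(A_t)$ for $s\ne t$. By \eqref{eq:KS}, $E_t$ occurs i.o. with probability one.

\textit{Step 2.} Take a sample path on which $E_t$ occurs i.o. and Lemma \ref{lm:memory} holds for all agents. Suppose that \eqref{eq:rate} holds on this path. As $N$ is odd, this means $x_n(s)=\theta_m+o(\gamma_s)$ for all $n$. Consider a large $t$ at which $E_t$ occurs. Uniformly in $s\in J_t$,
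\begin{equation*}
x_n(s)-\bar\theta_n(s)=h_n(s)-S_n^t(s)+o(\gamma_t),
\end{equation*}
where $h_m(s)=-c_{s,t}w_m(t)$ and $h_n(s)=\theta_m-\theta_n$ for $n\ne m$. After clipping at $\gamma_s$, the values $h_n(s)$ with $n\ne m$ cancel in pairs. By \eqref{eq:spike}, the clipped value of $h_m(s)$ is $-\gamma_s\sign w_m(t)$. Clipping is $1$-Lipschitz, so
\begin{equation*}
\Big|\sum_nu_n(s)+\gamma_s\sign w_m(t)\Big|\le\sum_n|S_n^t(s)|+o(\gamma_t).
\end{equation*}
Summing \eqref{eq:mean} over $J_t$, and using $R_t\le1/2$ and $\ell_t\alpha_t\to\alpha_0$, we obtain
\begin{equation*}
|\bar x(t+\ell_t+1)-\bar x(t+1)|\ge\Big(\frac{\alpha_0}{2N}-o(1)\Big)\gamma_t.
\end{equation*}
This holds for infinitely many $t$. But \eqref{eq:rate} makes the left side $o(\gamma_t)$, a contradiction.
\end{proof}

\section{Conclusion}
We have derived the almost sure rate $o(t^{-\tau_3})$ of DMED from a single descent inequality over time windows. Within the range \eqref{eq:par}, finite noise variance guarantees this rate exactly when $\mu<\tau_1$ or $\mu\ge\tau_3+1/2$. For the other exponents the statement of \cite{YCK} fails, and a finite moment of order $1/(\mu-\tau_3)$ restores it. For odd $N$ and a common noise law, that moment is then also necessary.

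\end{document}
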